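# Stationary Apprenticeship Learning Is Exponentially Harder than Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from demonstrations in large Markov decision processes whose unknown cost is a convex combination of $n_c$ known costs. Reductions to reinforcement learning solve this problem efficiently, but return a mixture of policies. Linear programming methods return a single stationary policy, but need occupancy measures that can be evaluated state by state. We show that this gap is inherent. Even a learner that is given the optimal action-value function of every cost in the class needs $2^{\Omega(n_c)}$ simulator calls to find a stationary policy of inverse-polynomial accuracy. As the error $\varepsilon$ tends to zero, with a horizon polynomial in $1/\varepsilon$, the complexity is $(1/\varepsilon)^{\Theta(n_c)}$. The lower bounds hold with two actions and a known aggregation into $O(n_c)$ classes that represents all these value functions, and an optimal stationary policy, exactly. They extend to constrained reinforcement learning. For explicitly given models, computing a near-optimal aggregated policy is PPAD-complete. If the policy may depend on time, polynomially many calls suffice.

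## 1. Introduction

Reinforcement learning (RL) minimizes one given cost in a Markov decision process (MDP). In learning from demonstrations (LfD) the cost is unknown. The apprenticeship formulation therefore asks for a policy that compares well with an expert under all costs of a known class at once.

The classical solution calls an RL solver on a sequence of costs (Abbeel & Ng, 2004; Syed & Schapire, 2007). The same scheme handles constrained and convex MDPs (Miryoosefi et al., 2019; Zahavy et al., 2021). Its overhead does not depend on the number of states. Its output, however, is a *mixture*: one policy is drawn at time zero and followed forever. Every component may be much worse than the expert under some cost.

The linear programming approach of Syed et al. (2008) returns one stationary policy, obtained by normalizing an occupancy measure at each state. Kamoutsi et al. (2021) scale it to large MDPs with features for occupancy measures and value functions. They ask whether *weak* value features, which represent only optimal value functions, are enough, and they give a positive answer under a coherence assumption. For occupancy features they suggest heuristic policies whose rollouts are cheap. Their iterations only sample from these features, but the final normalization needs their values at individual states, which rollouts do not supply.

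This leaves a basic question. If forward RL is easy for every cost in the class, can a stationary apprentice be learned efficiently?

**Contributions.** We show that it cannot. We give the learner the exact optimal action-value function of every cost and count only simulator calls. For two actions and effective horizon $H$, the picture is as follows.

| Required output | Simulator calls |
|---|---|
| Mixture of stationary policies | polynomial (Syed & Schapire, 2007) |
| Time-dependent Markov policy | $\tilde O(n_cH^4/\varepsilon^2)$ (Theorem 3) |
| Stationary policy | $(H/\varepsilon)^{\Theta(n_c)}$ (Proposition 2; Theorem 1, in regime (ii)) |

The lower bound applies to arbitrary stationary outputs, with unlimited computation and any finite amount of demonstration data. It is not caused by approximation error. We prove that features representing the optimal action-value functions always support a near-optimal stationary apprentice, which is given by a Brouwer fixed point. Our main result is the converse: finding a stationary apprentice is as hard as finding a Brouwer fixed point. The same construction gives PPAD-completeness (Theorem 2) and a lower bound for constrained MDPs with a constant Slater margin (Corollary 2).

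**Related works.** Exponential lower bounds are known for RL with linear optimal values (Weisz et al., 2021) and for policy search with a simulator (Krishnamurthy et al., 2025). There the forward problem is itself hard. We use aggregations that preserve optimal action values (Li et al., 2006), under which forward RL is efficient (Dong et al., 2019). Bas-Serrano & Neu (2020) show that one relaxed saddle-point formulation can fail without coherence, whereas our bound covers all algorithms. Viano et al. (2026) study value realizability in imitation with and without expert interaction.

Last-iterate methods for constrained MDPs return a single policy, but their guarantees are tabular or require accurate value functions along the iterates (Moskovitz et al., 2023; Ding et al., 2023). Calvo-Fullana et al. (2024) show that optimizing a fixed weighted cost may not give a feasible policy, and they add the multipliers to the state. An oracle for *entropy-regularized* RL does yield a stationary apprentice by convex duality (Ziebart et al., 2010; Ho & Ermon, 2016). Our result shows that an unregularized oracle cannot replace it.

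Optimizing over restricted stationary policies is NP-hard in general (Vlassis et al., 2012; Banijamali et al., 2019). In our setting the restricted class always contains an unrestricted optimum. The closest analogue we know is in stochastic games, where stationary equilibria are PPAD-hard while time-dependent coarse correlated equilibria are tractable (Daskalakis et al., 2023; Jin et al., 2023). To our knowledge, no such separation was known for apprenticeship learning or constrained MDPs.

## 2. Preliminaries and Problem Setup

### 2.1 Basic Definitions and Notations

We write $\Delta_S$ for the distributions on a finite set $S$, $\mathrm{Ent}$ for Shannon entropy, and $\mathrm{Proj}_\Theta$ for Euclidean projection onto $\Theta$. Distances and Lipschitz constants on cubes refer to $\|\cdot\|_\infty$. An *$\eta$-fixed point* of $f:[0,1]^k\to[0,1]^k$ is a point $u$ with $\|f(u)-u\|_\infty\le\eta$.

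### 2.2 Reinforcement Learning

Consider a finite MDP $(\mathcal X,\mathcal A,P,\nu_0,c,\gamma)$ with $|\mathcal A|\ge2$ and $\|c\|_\infty\le1$. Let $H=1/(1-\gamma)$, and let $\Pi_0$ be the set of stationary Markov policies. The cost of a policy is
$$\rho_c(\pi)=(1-\gamma)\,\mathbf E^\pi\sum_{t\ge0}\gamma^tc(x_t,a_t).$$
Its minimum is $\rho_c^\star$. Value functions have the same normalization, so $Q_c^\star=(1-\gamma)c+\gamma PV_c^\star$.

A policy $\pi\in\Pi_0$ is *$\xi$-greedy* for $c$ if $\langle\pi(\cdot|x),Q_c^\star(x,\cdot)\rangle\le V_c^\star(x)+\xi$ for all $x$. The performance difference identity (Kakade & Langford, 2002) gives
$$\rho_c(\pi)\le\rho_c^\star+H\xi\quad\text{if $\pi$ is $\xi$-greedy for }c,\tag{1}$$
$$|\rho_c(\pi)-\rho_c(\pi')|\le H\max_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1\quad\text{for }\pi,\pi'\in\Pi_0.\tag{2}$$

### 2.3 Learning from Demonstrations

Let $c_1,\dots,c_{n_c}$ be known costs and $\mathcal W=\Delta_{[n_c]}$. The cost class $\mathcal C$ consists of the costs $c_w=\sum_iw_ic_i$ with $w\in\mathcal W$. We abbreviate the subscript $c_w$ to $w$ and write $\boldsymbol\rho(\pi)=(\rho_{c_i}(\pi))_i$. Given an expert $\pi_E$, the LfD problem is
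$$\alpha^\star=\min_{\pi\in\Pi_0}\delta_{\mathcal C}(\pi,\pi_E),\qquad \delta_{\mathcal C}(\pi,\pi_E)=\max_{w\in\mathcal W}\big(\rho_w(\pi)-\rho_w(\pi_E)\big).$$
An *$\varepsilon$-apprentice* is a policy with $\delta_{\mathcal C}(\pi,\pi_E)\le\alpha^\star+\varepsilon$. Weak duality reads
$$\rho_w^\star-\rho_w(\pi_E)\le\alpha^\star\quad\text{for all }w\in\mathcal W.\tag{3}$$

The learner knows $\mathcal X$, $\mathcal A$, $\gamma$, the costs and $\boldsymbol\rho(\pi_E)$. If the last vector is estimated from demonstrations with error $\zeta$ in each coordinate, our accuracy guarantees worsen by $2\zeta$. There are two oracles.

- The *forward oracle* returns $Q_w^\star(x,a)$ for any $(w,x,a)$. Its use is free.
- The *generative oracle* returns a sample from $\nu_0$, or from $P(\cdot|x,a)$ for any $(x,a)$. We count its calls.

The returned policy may use the forward oracle when it acts, but not the generative oracle.

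Our lower bounds also grant the following form of weak value features.

**Assumption 1 (Aggregation).** There is a known map $\varphi:\mathcal X\to\mathcal Z$ such that, for every $w\in\mathcal W$, $Q_w^\star(x,\cdot)$ depends on $x$ only through $\varphi(x)$.

Then all $Q_w^\star$ and $V_w^\star$ are linear in indicator features. A *table* is a stationary policy that depends on $x$ only through $\varphi(x)$.

### 2.4 Technique Overview

Section 3 obtains a stationary apprentice as a fixed point in the space of cost weights. Section 4 reverses this connection in three steps.

First, we build a block with three entrances that have the same optimal value for every cost. A table can match the expert from any two entrances, but never from all three. The MDP can therefore use hidden information to choose entrances without changing any $Q_w^\star$.

Second, the MDP spends a short initial period estimating the behavior of the policy. Stationarity forces the policy to behave in the same way afterwards.

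Third, we encode the choice of entrances by a point of a cube, so that no table matches the expert at three well-separated points. The MDP selects its point with two evaluations of a map $f$. If the table matches the expert there, each evaluation yields either an approximate fixed point of $f$ or a further well-separated matching point. Hence one of them yields an approximate fixed point.

Section 5 passes from tables to arbitrary stationary policies and states the complexity results.

## 3. The Fixed-Point View

The proofs of this section are in Appendix A. Given a family $(\pi_w)_{w\in\mathcal W}$ in $\Pi_0$, define
$$r(w)=\boldsymbol\rho(\pi_w)-\boldsymbol\rho(\pi_E),\qquad G(w)=\mathrm{Proj}_{\mathcal W}\big(w+r(w)\big).$$
This is the usual price adjustment map of equilibrium theory.

**Proposition 1.** If $\pi_w$ is $\xi$-greedy for $c_w$, then
$$\delta_{\mathcal C}(\pi_w,\pi_E)\le\alpha^\star+H\xi+4\sqrt{n_c}\,\|G(w)-w\|_2 .$$

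We apply this to the Boltzmann policies used by Neu & Szepesvári (2007),
$$\pi_w^\tau(a|x)\propto\exp\big(-Q_w^\star(x,a)/\tau\big).$$

**Corollary 1.** For every $\tau>0$, some $\pi_w^\tau$ is an $(H\tau\log|\mathcal A|)$-apprentice. Under Assumption 1, some table attains $\alpha^\star$ exactly.

Thus weak value features always represent a solution, even though they need not preserve the dynamics. Exhaustive search finds one.

**Proposition 2.** For $\varepsilon,\delta\in(0,1/2]$, a stationary $\varepsilon$-apprentice can be found with probability $1-\delta$ using $(H\log(2|\mathcal A|)/\varepsilon)^{O(n_c)}\log(1/\delta)$ generative calls.

## 4. A Family of Programmable MDPs

The proofs of this section are in Appendix B.

### 4.1 Blocks with Three Entrances

A state is a pair $(z,\sigma)\in\mathcal Z\times\Sigma$, and $\varphi(z,\sigma)=z$. We call $\sigma$ the *register*. The set $\mathcal Z$ consists of a hub and $n$ blocks of ten elements each. A block has three *entrances*, four *menus* $\{1,2\},\{1,3\},\{2\},\{3\}$, and three *outcomes* $1,2,3$.

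The process starts at the hub and repeats a cycle of four steps.

1. At the hub, a block $j$ is drawn uniformly and independently of the past. The register selects one of its entrances, possibly at random.
2. At an entrance, the action selects a menu as shown below.
3. At a menu, the action selects an outcome belonging to that menu.
4. From an outcome, the process returns to the hub.

| Entrance | First action | Second action |
|---|---|---|
| 1 | $\{1,2\}$ | $\{3\}$ |
| 2 | $\{1,3\}$ | $\{2\}$ |
| 3 | $\{1,2\}$ | $\{1,3\}$ |

The two actions coincide wherever there is no choice. The cost $c_{j,o}$ is the indicator of outcome $o$ of block $j$, so $n_c=3n$.

For $o\in[3]$, let $\pi^o$ be a deterministic table that reaches outcome $o$ from every entrance. The register contains a coordinate $o^*$ that is uniform on $[3]$, never changes, and has no effect on the dynamics. The expert follows $\pi^{o^*}$, so it is deterministic and stationary. Put $\kappa=(1-\gamma)\gamma^3/(1-\gamma^4)$.

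**Lemma 1.** For every $w\in\mathbf R^{n_c}$, the function $Q_w^\star$ depends neither on the register nor on the rules for updating it and selecting entrances. Every entry of $\boldsymbol\rho(\pi_E)$ equals $\kappa/(3n)$, and $\alpha^\star=0$. The uniform mixture of $\pi^1,\pi^2,\pi^3$ attains $\alpha^\star$.

For a table, let $d_{j,e}\in\mathbf R^3$ be the law of the outcome from entrance $e$ of block $j$, minus $(\frac13,\frac13,\frac13)$.

**Lemma 2.** For every table and every block $j$, $\max_e\|d_{j,e}\|_\infty\ge1/15$.

This is a quantitative instance of the failure of path independence for averaging rules (Kalai & Megiddo, 1980).

### 4.2 Testing the Policy

The register begins with a *test phase*, in which it works through a list of at most $3n$ pairs $(j,e)$. While $(j,e)$ is current, visits to block $j$ use entrance $e$, and visits to other blocks use entrance 1. After $M$ outcomes of block $j$ have been recorded, the register moves to the next pair. The empirical frequencies give an estimate $\hat d_{j,e}$ of $d_{j,e}$.

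A *routing rule* then turns these estimates into distributions $\lambda_j\in\Delta_{[3]}$. In all later cycles, block $j$ is entered according to $\lambda_j$.

**Lemma 3.** Let $H\ge5$. For every routing rule and every table $\pi$,
$$\max_j\Big\|\mathbf E\sum_e\lambda_{j,e}\,d_{j,e}\Big\|_\infty\le16n\,\delta_{\mathcal C}(\pi,\pi_E)+\frac{24n^2M}{H}.$$

### 4.3 From Approximate Apprentices to Approximate Fixed Points

We parameterize the routing by a real error-correcting code. Codes appear in fixed-point lower bounds in Rubinstein (2016). Here their role is to limit the number of routings that one table can match.

**Lemma 4.** There is an absolute constant $C_0$ such that, whenever $n\ge C_0k$, there are $b_1,\dots,b_n\in[0,\frac1{2k}]^{2k}$ with the following property. For each $y\in\mathbf R^{2k}$, fewer than $n/3$ indices $j$ satisfy $|\langle b_j,y\rangle|<\|y\|_\infty/(16k)$.

For $s\in[0,1]$ and $y\in[0,1]^{2k}$, define
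$$\lambda(s)=\big((1-s)^2,\ 2s(1-s),\ s^2\big),\qquad q_j(s)=\sum_e\lambda_e(s)\,d_{j,e},$$
$$\mathrm{err}_d(y)=\max_j\|q_j(\langle b_j,y\rangle)\|_\infty .$$
Fix $\eta\in(0,1]$ and set
$$\theta=\frac1{45}\Big(\frac\eta{32k}\Big)^2,\qquad\beta=\frac4\theta\Big(2k\log\frac8\theta+\log\frac2\eta\Big).$$

**Lemma 5.** For every table, the set $\{y:\mathrm{err}_d(y)<\theta\}$ contains no three points at pairwise distance at least $\eta/2$.

For a continuous function $F$ on a cube, let $\mathfrak m(F)$ be the mean of the density proportional to $e^{-\beta F}$. Let $f:[0,1]^k\to[0,1]^k$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$. Define successively
$$\begin{aligned}\bar u&=\text{the first $k$ coordinates of }\mathfrak m(\mathrm{err}_d),& u&=f(\bar u),\\ \bar v&=\mathfrak m\big(\mathrm{err}_d(u,\cdot)\big),& v&=f(\bar v),\end{aligned}\tag{4}$$
and write $y(d)=(u,v)$. These formulas also make sense for an estimated array $\hat d$.

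The MDP $\mathcal M_f$ tests all $3n$ pairs, keeps the counts in its register, and routes by $\lambda_j=\lambda(\langle b_j,y(\hat d)\rangle)$. We choose
$$M=\big\lceil3n(48\Lambda^2\beta^2/\theta)^2\big\rceil,\qquad H=\lceil192n^2M/\theta\rceil,\qquad\varepsilon=\frac\theta{128n}.\tag{5}$$
The state space of $\mathcal M_f$ does not depend on $f$. Any one transition can be simulated with two evaluations of $f$.

**Proposition 3.** If a table is a $2\varepsilon$-apprentice in $\mathcal M_f$, then one of the points $\bar u,\bar v$ computed from it by (4) is an $\eta$-fixed point of $f$.

## 5. Sample and Computational Complexity

### 5.1 Sample Complexity

The following is our main result. It is proved in Appendix C.

**Theorem 1.** There is an absolute constant $c>0$ such that, for all sufficiently large $n$, the statement below holds in both of these regimes:

- **(i)** for some $\varepsilon=\Theta(n^{-3})$ and $H=n^{O(1)}$, with $N=2^{cn}$;
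- **(ii)** for fixed $n$, along a sequence with $\varepsilon\to0$ and $H\le\varepsilon^{-O(1)}$, with $N=(H/\varepsilon)^{cn}$.

For every $m$, there is a family of LfD instances with two actions and $n_c=3n$ that satisfies Assumption 1 with $|\mathcal Z|=10n+1$ and has the following properties.

1. All instances share $\mathcal X$, $\varphi$, the costs, $\boldsymbol\rho(\pi_E)$, and every $Q_w^\star$.
2. In each instance the expert is deterministic and stationary. The value $\alpha^\star=0$ is attained by some table, and also by a known mixture of three tables.
3. Let a randomized learner observe demonstrations of total length $m$, make at most $N$ generative calls, and return any policy $\hat\pi\in\Pi_0$. On some instance, $\delta_{\mathcal C}(\hat\pi,\pi_E)>\varepsilon$ with probability greater than $1/3$.

Proposition 2 is therefore optimal up to a logarithmic factor in the exponent in regime (i), and up to a constant factor in the exponent in regime (ii).

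Theorem 1 also identifies what the algorithm of Kamoutsi et al. (2021) needs from its features. Let their occupancy feature matrix $\Phi$ consist of the occupancy measures of $\pi^1,\pi^2,\pi^3$, and take the indicators of $\mathcal Z$ as value features. Their realizability condition holds with radius parameter $|\mathcal Z|$. Their coherence assumption holds too, because every convex combination of these measures satisfies the flow constraints. Their algorithm thus succeeds with polynomially many samples when $\Phi$ is known. By Theorem 1, no algorithm does so when $\Phi$ is available only through rollouts.

The bound carries over to minimizing $\rho_{c_0}(\pi)$ subject to constraints $\rho_{c_i}(\pi)\le\ell_i$.

**Corollary 2.** In both regimes of Theorem 1, more than $N$ generative calls are needed to find, with probability $2/3$, a stationary policy whose suboptimality and constraint violation are at most $\varepsilon/4$. This holds for MDPs with $3n$ constraints and Slater margin at least $1/2$, even if the optimal action-value function of every Lagrangian cost is known.

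In particular, realizability of optimal values alone cannot give a polynomial last-iterate guarantee when the number of constraints grows.

### 5.2 Computational Complexity

The difficulty persists when nothing has to be learned. The problem Table-LfD takes as input an explicit MDP with rational data, the costs, an expert, a map $\varphi$, and $\varepsilon>0$. It asks for a table that is an $\varepsilon$-apprentice, or else for a weight $w$ at which Assumption 1 fails.

**Theorem 2.** Table-LfD is PPAD-complete. It is PPAD-hard on instances that satisfy Assumption 1, have two actions, and have $H$ and $1/\varepsilon$ polynomial in the input size.

The proof is in Appendix D. On these instances linear programming finds an optimal unrestricted policy, and Corollary 1 guarantees an equally good table. Finding that table is nevertheless as hard as finding a Nash equilibrium.

### 5.3 An Efficient Algorithm with a Clock

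We finally let the weight of the Boltzmann policy vary with time. The weights are fitted forward in time, in the spirit of Sun et al. (2019).

Suppose that $w_0,\dots,w_{t-1}$ are fixed and that $a_s\sim\pi^\tau_{w_s}(\cdot|x_s)$ for $s<t$. For a decision rule $p$, define
$$L_t(p,w)=\mathbf E\Big[(1-\gamma)\sum_{s<t}\gamma^sc_w(x_s,a_s)+\gamma^t\langle p(\cdot|x_t),Q_w^\star(x_t,\cdot)\rangle\Big]-\rho_w(\pi_E).$$
Hats denote sample averages.

> **Algorithm 1: Time-Dependent Boltzmann LfD**
>
> For $t=0,\dots,T-1$:
>
> 1. Sample $K$ fresh trajectories up to $x_t$.
> 2. Choose $w_t\in\arg\max_{w\in\mathcal W}\min_p\big\{\widehat L_t(p,w)-\gamma^t\tau\,\widehat{\mathbf E}\,\mathrm{Ent}(p(\cdot|x_t))\big\}$.
>
> Return the policy that uses $\pi^\tau_{w_t}$ at each time $t<T$ and acts arbitrarily afterwards.

The inner minimum has a closed form, and the outer problem is a concave maximization.

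**Theorem 3.** Let $\varepsilon,\delta\in(0,1/2]$, $T=\lceil H\log(8/\varepsilon)\rceil$, and $\tau=\varepsilon/(4H\log|\mathcal A|)$. With
$$K=O\Big(\frac{T^2}{\varepsilon^2}\Big(n_c\log\frac{T}{\tau\varepsilon}+\log\frac T\delta\Big)\Big),$$
Algorithm 1 returns an $\varepsilon$-apprentice with probability $1-\delta$. It uses $\tilde O(n_cH^4/\varepsilon^2)$ generative calls and does not need Assumption 1.

The proof is in Appendix E. Appendix F discusses limitations and open questions.

## A. Proofs of Section 3

### A.1 Proof of Proposition 1

Write $r=r(w)$ and $G=G(w)$. For every $w'\in\mathcal W$, the projection satisfies $\langle w+r-G,\,w'-G\rangle\le0$. Therefore
$$\langle r,w'-w\rangle\le\langle G-w,w'-G\rangle+\langle r,G-w\rangle\le(\sqrt2+2\sqrt{n_c})\,\|G-w\|_2 .$$
The maximum of $\langle r,w'\rangle$ over $w'$ is $\delta_{\mathcal C}(\pi_w,\pi_E)$. By (1) and (3), $\langle r,w\rangle\le\alpha^\star+H\xi$. ∎

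### A.2 Proof of Corollary 1

The distribution $\pi_w^\tau(\cdot|x)$ minimizes $\langle p,Q_w^\star(x,\cdot)\rangle-\tau\,\mathrm{Ent}(p)$. Hence $\pi_w^\tau$ is $(\tau\log|\mathcal A|)$-greedy. Since $\|Q_w^\star-Q_{w'}^\star\|_\infty\le\|w-w'\|_1$, differentiating the softmax gives
$$\|\pi_w^\tau(\cdot|x)-\pi_{w'}^\tau(\cdot|x)\|_1\le2\|w-w'\|_1/\tau.\tag{6}$$
By (2), $G$ is continuous. Brouwer's theorem gives a fixed point, and Proposition 1 gives the first claim.

Under Assumption 1, every $\pi_w^\tau$ is a table. The set of tables is compact and $\delta_{\mathcal C}$ is continuous, so the second claim follows by letting $\tau\to0$. ∎

### A.3 Proof of Proposition 2

Set $\tau=\varepsilon/(4H\log|\mathcal A|)$. Take an $\ell_1$-net of $\mathcal W$ with radius $\varepsilon\tau/(8H)$ and at most $(24H/(\varepsilon\tau))^{n_c}$ points. By Corollary 1, (2) and (6), some net point gives an $(\varepsilon/2)$-apprentice.

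Estimate $\boldsymbol\rho(\pi_w^\tau)$ at every net point to accuracy $\varepsilon/4$, using rollouts of length $\lceil H\log(8/\varepsilon)\rceil$. The point with the smallest estimated $\delta_{\mathcal C}$ gives an $\varepsilon$-apprentice. Hoeffding's inequality and a union bound give the stated number of calls. ∎

## B. Proofs of Section 4

### B.1 Proof of Lemma 1

Consider the MDP on $\mathcal Z$ that always uses entrance 1, and let $\bar V$ be its optimal value function for $c_w$. From each entrance of a block, exactly the three outcomes of that block can be reached. Each is reached in two steps and at no cost. The three entrances therefore have the same value $\bar V$.

It follows that $\bar V\circ\varphi$ satisfies the Bellman optimality equation on $\mathcal Z\times\Sigma$, however entrances are selected. This proves the claim about $Q_w^\star$.

Outcomes occur at times $3,7,11,\dots$, and blocks are uniform. So every policy has $\sum_o\rho_{c_{j,o}}(\pi)=\kappa/n$ for each $j$. The expert and the uniform mixture both split this total equally. No policy can lower all three terms, so $\alpha^\star=0$. ∎

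### B.2 Proof of Lemma 2

Suppose that $\|d_{j,1}\|_\infty<1/15$. From entrance 1, outcome 1 then has probability above $4/15$, and outcome 2 has probability below $6/15$. Both are reached only through menu $\{1,2\}$. Hence the table selects outcome 1 at that menu with probability above $2/5$.

If also $\|d_{j,2}\|_\infty<1/15$, the same holds at menu $\{1,3\}$. Entrance 3 leads only to these two menus. It therefore gives outcome 1 with probability above $2/5=1/3+1/15$. ∎

### B.3 Proof of Lemma 3

Let $S$ be the number of test cycles. Each tested pair takes $nM$ cycles in expectation, so $\mathbf ES\le3n^2M$. Put
$$B_j=\mathbf E\sum_e\lambda_{j,e}d_{j,e},\qquad R_j=\big(\rho_{c_{j,o}}(\pi)-\rho_{c_{j,o}}(\pi_E)\big)_{o\in[3]}.$$
Let $\lambda_j^{(s)}$ be the entrance distribution in force for block $j$ in cycle $s\ge0$. The block is drawn independently of the past, and the table ignores the register. Hence
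$$R_j=\frac{1-\gamma}{n}\sum_{s\ge0}\gamma^{4s+3}\,\mathbf E\sum_e\lambda^{(s)}_{j,e}d_{j,e}.$$

We have $\lambda_j^{(s)}=\lambda_j$ for $s\ge S$. Any two convex combinations of the $d_{j,e}$ differ by at most 1 in each coordinate. Therefore
$$\Big\|R_j-\frac\kappa nB_j\Big\|_\infty\le\frac{\mathbf ES}{nH}\le\frac{3nM}H .$$
The three entries of $R_j$ sum to zero, and each is at most $\delta_{\mathcal C}(\pi,\pi_E)$. Thus $\|R_j\|_\infty\le2\delta_{\mathcal C}(\pi,\pi_E)$. Finally, $\kappa\ge\gamma^3/4\ge1/8$. ∎

### B.4 Proof of Lemma 4

Draw the $b_j$ independently and uniformly from $[0,\frac1{2k}]^{2k}$. Fix $y\ne0$, and condition on all coordinates of $b_j$ except one at which $|y_i|$ is largest. Then $\langle b_j,y\rangle$ is uniform on an interval of length $\|y\|_\infty/(2k)$. So the slab $\{b:|\langle b,y\rangle|<\|y\|_\infty/(16k)\}$ has probability at most $1/4$.

Slabs are intersections of two half-spaces, so they have VC dimension $O(k)$. By the Vapnik–Chervonenkis theorem, for $n\ge C_0k$ there is a sample on which every slab has empirical frequency less than its probability plus $1/12$. ∎

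### B.5 Proof of Lemma 5

Suppose that $y^1,y^2,y^3$ are three such points. Apply Lemma 4 to their three differences. Fewer than $n$ indices are excluded in total. Hence, for some $j$, the numbers $s_i=\langle b_j,y^i\rangle\in[0,1]$ are pairwise at least $g=\eta/(32k)$ apart.

The function $q_j$ is quadratic, so
$$q_j(s)=\sum_{i=1}^3q_j(s_i)\prod_{l\ne i}\frac{s-s_l}{s_i-s_l}.$$
For $s',s''\in[0,1]$, the coefficients of $(s-s')(s-s'')$ in the basis $\lambda_1(s),\lambda_2(s),\lambda_3(s)$ are
$$s's'',\qquad-\tfrac12\big(s'(1-s'')+s''(1-s')\big),\qquad(1-s')(1-s'').$$
All lie in $[-1,1]$. The coefficients of $q_j$ in this basis are the $d_{j,e}$. Thus $\|d_{j,e}\|_\infty<3\theta/g^2=1/15$ for every $e$, contradicting Lemma 2. ∎

### B.6 Proof of Proposition 3

We have
$$q_j'(s)=2(1-s)(d_{j,2}-d_{j,1})+2s(d_{j,3}-d_{j,2})$$
and $\|b_j\|_1\le1$. So $y\mapsto q_j(\langle b_j,y\rangle)$ and $\mathrm{err}_d$ are 2-Lipschitz. Also $\|\mathrm{err}_d-\mathrm{err}_{\hat d}\|_\infty\le\|d-\hat d\|_\infty$.

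**Stability of the routing.** Along the segment from $F$ to $F'$, the derivative of coordinate $i$ of $\mathfrak m$ is $-\beta\,\mathrm{Cov}(y_i,F'-F)$. Hence
$$\|\mathfrak m(F)-\mathfrak m(F')\|_\infty\le\beta\|F-F'\|_\infty .$$
Put $\zeta=\|d-\hat d\|_\infty$. Replacing $d$ by $\hat d$ in (4) moves $u$ by at most $\Lambda\beta\zeta$. It moves $v$ by at most $\Lambda\beta(\zeta+2\Lambda\beta\zeta)$. Thus $\|y(\hat d)-y(d)\|_\infty\le3\Lambda^2\beta^2\zeta$.

Under a table, the $M$ recorded outcomes of each pair are i.i.d., so $\mathbf E\zeta\le\sqrt{3n/M}$. Lemma 3 and (5) now give
$$\mathrm{err}_d(u,v)\le32n\varepsilon+\frac{24n^2M}H+6\Lambda^2\beta^2\sqrt{\frac{3n}M}\le\frac\theta4+\frac\theta8+\frac\theta8=\frac\theta2.\tag{7}$$

**Concentration of the two densities.** Let $F$ be either $\mathrm{err}_d$ or $\mathrm{err}_d(u,\cdot)$. By (7), $\min F\le\theta/2$. Since $F$ is 2-Lipschitz, $F\le3\theta/4$ on a set of volume at least $(\theta/8)^{2k}$. The density proportional to $e^{-\beta F}$ therefore gives the set $\{F\ge\theta\}$ mass at most
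$$(8/\theta)^{2k}e^{-\beta\theta/4}=\eta/2.\tag{8}$$

**Three separated points.** Suppose that $\|u-\bar u\|_\infty>\eta$ and $\|v-\bar v\|_\infty>\eta$.

If every $(u',v')$ with $\mathrm{err}_d(u',v')<\theta$ had $\|u'-u\|_\infty\le\eta/2$, then (8) would give $\|\bar u-u\|_\infty\le\eta$. So some such point has $\|u'-u\|_\infty>\eta/2$.

The same argument for $\mathrm{err}_d(u,\cdot)$ gives $v''$ with $\mathrm{err}_d(u,v'')<\theta$ and $\|v''-v\|_\infty>\eta/2$. The points $(u,v)$, $(u,v'')$ and $(u',v')$ contradict Lemma 5. ∎

## C. Proof of Theorem 1 and Corollary 2

We use two published lower bounds for randomized algorithms. Both extend the deterministic theory begun by Hirsch et al. (1989).

**Fact 1 (Babichenko, 2016).** There are absolute constants $\Lambda\ge1$ and $\eta>0$ for which the following holds. An algorithm that finds an $\eta$-fixed point of every $\Lambda$-Lipschitz $f:[0,1]^k\to[0,1]^k$ with probability $1/2$ needs $2^{\Omega(k)}$ evaluations.

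**Fact 2 (Chen & Teng, 2007).** Fix $k\ge2$. Consider maps $D$ on $\{0,\dots,g\}^k$ whose values are zero or signed standard basis vectors. Suppose that $x+D(x)$ always lies in the grid, and that $\|D(x)-D(x')\|_\infty\le1$ whenever $\|x-x'\|_\infty\le1$. Every such map has a zero. Finding one with probability $1/2$ needs $\Omega(g^{k-1})$ evaluations, with a constant depending on $k$.

**Hiding the register.** Let $k=\lfloor n/C_0\rfloor$, fix $\Lambda$ and $\eta$, and use the parameters (5). We hide the register behind random labels, as in lower bounds for rich observations (Krishnamurthy et al., 2016).

Let $\mathcal L$ be a set of $L|\Sigma|$ labels, and let $\chi:\mathcal L\to\Sigma$ be $L$-to-one. The MDP $\mathcal M_{f,\chi}$ has state space $\mathcal Z\times\mathcal L$. From $(z,l)$, it makes the transition of $\mathcal M_f$ from $(z,\chi(l))$ to some $(z',\sigma')$. It then draws a fresh uniform label from $\chi^{-1}(\sigma')$. The initial label is drawn in the same way.

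Our family consists of all these MDPs. Properties 1 and 2 follow from Lemma 1 and Corollary 1.

**Simulating the learner.** Suppose that a learner succeeds with probability at least $2/3$ on every instance. Given evaluation access to $f$, draw $\chi$ uniformly and run the learner on $\mathcal M_{f,\chi}$.

The forward oracle needs no evaluations of $f$, and each generative call needs at most two. Along a demonstration every outcome equals $o^*$, so only three arrays $\hat d$ can occur. All demonstrations together therefore need at most six evaluations.

**Reducing the output to a table.** Let $\hat\pi$ be the output. Let $\bar\pi(\cdot|z)$ be the average of $\hat\pi(\cdot|z,l)$ over all labels. Let $\pi'(\cdot|z,\sigma)$ be its average over $\chi^{-1}(\sigma)$. Labels are redrawn at every step, so $\hat\pi$ has the same costs in $\mathcal M_{f,\chi}$ as $\pi'$ has in $\mathcal M_f$.

At most $N'=2N+m$ labels occur in the interaction. Condition on the learner's coins, on the interaction, and on the values of $\chi$ at these labels. This fixes $\hat\pi$. Every map $\chi$ with these values gives the interaction the same probability, because all fibers have size $L$. Hence the unseen part of each fiber is a uniformly random subset of the unseen labels, of a fixed size that is at least $L-N'$.

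Deleting the seen labels changes each average action probability by at most $N'/L$. The average over the unseen part of a fiber is an unbiased estimate of the average over all unseen labels, with variance at most $1/(L-N')$. Apply Chebyshev's inequality and a union bound over $\mathcal Z\times\Sigma$. For $L$ large enough, independently of $f$ and of the learner,
$$\max_{z,\sigma}\|\pi'(\cdot|z,\sigma)-\bar\pi(\cdot|z)\|_1\le\varepsilon/H$$
with probability at least $5/6$.

By (2), the table $\bar\pi$ is thus a $2\varepsilon$-apprentice with probability at least $1/2$. Proposition 3 turns it into an $\eta$-fixed point with two more evaluations. In total we find an $\eta$-fixed point of $f$ with probability $1/2$, using $2N+8$ evaluations.

**Regime (i).** Take $\Lambda$ and $\eta$ from Fact 1. Then (5) gives $\varepsilon=\Theta(n^{-3})$ and $H=n^{O(1)}$. The inequality $2N+8\ge2^{\Omega(k)}$ fails for $N=2^{cn}$ when $c$ is small enough.

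**Regime (ii).** Given $D$ as in Fact 2, define
$$f(u)=\frac1g\,\mathbf E[X+D(X)],$$
where $X$ rounds the coordinates of $gu$ independently and without bias to neighboring integers. This map sends the cube to itself and is $(k+1)$-Lipschitz. Each evaluation costs $2^k$ evaluations of $D$.

No two corners of a grid cell carry opposite vectors. If no corner of a cell containing $gu$ is a zero, then $\|\mathbf ED(X)\|_1=1$, and so $\|f(u)-u\|_\infty\ge1/(kg)$. An $\eta$-fixed point with $\eta=1/(2kg)$ therefore reveals a zero of $D$.

It follows that a successful learner needs $\Omega(g^{k-1})$ calls, with a constant depending on $k$. By (5), $\varepsilon=\Theta(k^{-5}g^{-2})$ and $H\le(kg)^{O(1)}$. For small enough absolute $c$ and all large $g$, the required number of calls exceeds $(H/\varepsilon)^{cn}$. ∎

**Proof of Corollary 2.** Add a cost-free initial state with two actions. The first starts the instance above. The second moves to an absorbing state where $c_0=1$ and all constraint costs equal $-1$. Set $c_0=0$ elsewhere, and let $\ell_i=\gamma\rho_{c_i}(\pi_E)\ge0$.

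The optimal objective is zero, and the second action gives Slater margin at least $\gamma$. All Lagrangian optimal values are known by Lemma 1.

Suppose that a policy takes the second action with probability $p$, and otherwise continues with $\pi$. The required guarantee means
$$\gamma p\le\varepsilon/4,\qquad\gamma(1-p)\rho_{c_i}(\pi)-\gamma p\le\ell_i+\varepsilon/4 .$$
Hence $\delta_{\mathcal C}(\pi,\pi_E)\le3\varepsilon/(4\gamma)\le\varepsilon$, and Theorem 1 applies. ∎

## D. Proof of Theorem 2

### D.1 Membership

Choose a representative $x_z$ of each class and set
$$\pi_w(\cdot|z)=\mathrm{Proj}_{\Delta_{\mathcal A}}\big(-Q_w^\star(x_z,\cdot)/\tau\big),\qquad\tau=\varepsilon/H .$$
The associated map $G$ can be evaluated exactly at rational points in polynomial time. This takes a linear program, a linear system, and projections onto simplices. By (2) and the nonexpansiveness of projections, $G$ has a Lipschitz constant of polynomial bit length. For such maps, finding $w$ with $\|G(w)-w\|_2\le\varepsilon/(8n_c)$ is in PPAD (Etessami & Yannakakis, 2010).

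If $Q_w^\star$ does not factor through $\varphi$, return $w$. Otherwise, at every state, $\pi_w$ minimizes $\langle p,Q_w^\star(x,\cdot)\rangle+\frac\tau2\|p\|_2^2$. It is then $(\tau/2)$-greedy, and Proposition 1 shows that it is an $\varepsilon$-apprentice. Both kinds of answer can be checked in polynomial time by linear programming.

### D.2 Hardness

Rubinstein (2018) proves that, for some constant $\eta\in(0,1)$, finding an $\eta$-approximate Nash equilibrium is PPAD-hard in polymatrix games with two actions per player, degree three, and payoffs in $[0,1]$. We may take $\eta$ rational.

Consider such a game with $k$ players. Let $u_i$ be the probability of player $i$'s first action, and let $h_i(u)$ be the payoff advantage of that action. Define
$$f_i(u)=\mathrm{Proj}_{[0,1]}\big(u_i+h_i(u)\big).$$
This map is 7-Lipschitz. Each $f_i$ depends on $u_i$ and at most three other coordinates. At an $\eta$-fixed point, an action that is worse by more than $\eta$ has probability at most $\eta$. Such a point is therefore an $\eta$-approximate equilibrium.

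**The instance.** Use the construction of Sections 4.1 and 4.2 with $n=k^2$ blocks, indexed by pairs $(i,j)$. Put $\vartheta=\eta/(60k^2)$. Associate with a table the $k+1$ points $u,v^1,\dots,v^k$ given by
$$u_i=\min\Big\{1,\ \vartheta^{-1}\max_j\|d_{(i,j),1}\|_\infty\Big\},\qquad v^i_j=\min\big\{1,\ 15\|d_{(i,j),2}\|_\infty\big\}.$$

At time zero the register draws $(I,J)$ uniformly. It tests only the pairs needed to estimate $f_I(u)-u_I$ and $f_J(v^I)-v^I_J$. Afterwards, block $(I,J)$ uses:

- entrance 1 if the first estimate is nonpositive;
- entrance 2 if the first is positive and the second is nonpositive;
- entrance 3 if both are positive.

All other blocks use entrance 1.

Put $\zeta=\eta\vartheta/2$. By Hoeffding's inequality, some $M=k^{O(1)}$ makes all tested $\hat d$ accurate to $\eta\vartheta/8$, except with probability $\zeta$. Both estimates are then accurate to $\eta$. Choose $H\ge5$ and $1/\varepsilon$ polynomial in $k$ such that $16n\varepsilon+24n^2M/H\le\zeta$.

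The register stores $o^*$, $(I,J)$, its position in the list, and three counters. It also stores at most eight completed or running values of the norms and maxima above, each a multiple of $1/(3M)$ in $[0,1]$. The MDP therefore has polynomial size. It satisfies Assumption 1 by Lemma 1.

**Decoding.** Let a table be an $\varepsilon$-apprentice, and put $B_{ij}=\mathbf E\sum_e\lambda_{(i,j),e}\,d_{(i,j),e}$. Lemma 3 gives $\|B_{ij}\|_\infty\le\zeta$ for all blocks. Suppose that none of $u,v^1,\dots,v^k$ is an $\eta$-fixed point. Choose $i$ with $|f_i(u)-u_i|>\eta$.

*Case 1: $f_i(u)<u_i-\eta$.* Then $u_i>\eta$, so $\|d_{(i,j),1}\|_\infty>\eta\vartheta$ for some $j$. This block uses entrance 1 except with probability at most $\zeta$. Hence $\|B_{ij}\|_\infty>\eta\vartheta-\zeta=\zeta$, a contradiction.

*Case 2: $f_i(u)>u_i+\eta$.* Then $u_i<1$, so $\|d_{(i,j),1}\|_\infty<\vartheta$ for all $j$. Choose $j$ with $|f_j(v^i)-v_j^i|>\eta$.

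If this difference is negative, then $v^i_j>\eta$, and we put $e=2$. If it is positive, then $v_j^i<1$, so Lemma 2 gives $\|d_{(i,j),3}\|_\infty\ge1/15$, and we put $e=3$. In both situations $\|d_{(i,j),e}\|_\infty\ge\eta/15$.

When $(I,J)=(i,j)$ and the estimates are accurate, the block uses entrance $e$. So $B_{ij}$ is within $\zeta$ of $(1-k^{-2})d_{(i,j),1}+k^{-2}d_{(i,j),e}$. This gives
$$\|B_{ij}\|_\infty\ge\frac\eta{15k^2}-\vartheta-\zeta=3\vartheta-\zeta>\zeta,$$
again a contradiction.

One of the $k+1$ points is therefore an $\eta$-fixed point. All of them can be computed from the table and checked in polynomial time. ∎

## E. Proof of Theorem 3

Let $J_t(w)=\min_pL_t(p,w)$ and $\widehat J_t(w)=\min_p\widehat L_t(p,w)$. Both are obtained by replacing the inner product in $L_t$ by $V_w^\star(x_t)$. By (3), $\max_wJ_0(w)\le\alpha^\star$. The Bellman equation gives
$$J_{t+1}(w)=L_t(\pi_{w_t}^\tau,w).$$

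Each $Q_w^\star(x,a)$ is a minimum of linear functions of $w$. The objective in Algorithm 1 is therefore concave in $w$. It is strictly convex in the restriction of $p$ to the sampled states. By the minimax theorem, $w_t$ belongs to a saddle point. The other component of that saddle point is the unique minimizer at $w_t$, which is $\pi_{w_t}^\tau$. Since $0\le\mathrm{Ent}\le\log|\mathcal A|$,
$$\max_w\widehat L_t(\pi^\tau_{w_t},w)\le\max_w\widehat J_t(w)+\gamma^t\tau\log|\mathcal A|.\tag{9}$$

Put $\zeta=\varepsilon/(4T)$. The random variables averaged in $\widehat L_t(\pi_{w'}^\tau,w)$ and $\widehat J_t(w)$ lie in $[-1,1]$. By (6), they are $O(1/\tau)$-Lipschitz in $(w',w)$ for the $\ell_1$ norm. Condition on the earlier stages and apply Hoeffding's inequality on a net of $\mathcal W^2$. For the stated $K$, with probability $1-\delta$, both averages are within $\zeta$ of their expectations for all $w',w$ and all $t<T$.

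On this event, (9) gives
$$\max_wJ_{t+1}(w)\le\max_wJ_t(w)+\gamma^t\tau\log|\mathcal A|+2\zeta .$$
Summing over $t$ yields $\max_wJ_T(w)\le\alpha^\star+3\varepsilon/4$. Acting arbitrarily from time $T$ onward adds at most $2\gamma^T\le\varepsilon/4$. The number of generative calls is at most $KT^2$. ∎

## F. Future Directions

- *Memory and lookahead.* Theorem 1 does not cover policies that keep memory or call the simulator while acting. Three memory states solve our instances. We do not know whether a constant number of memory states, or polynomially many simulator calls per action, always suffices.
- *Constant accuracy.* Our exponential bound uses $\varepsilon=\Theta(n_c^{-3})$ and a horizon polynomial in $n_c$. The complexity at constant accuracy remains open.
- *Intermediate features.* Optimal values for all costs are insufficient for learning a stationary apprentice, while an entropy-regularized oracle restores convexity. It would be useful to identify the weakest representation that does so.
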